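\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\W}{\mathbb W}
\newcommand{\Y}{\mathbb Y}
\newcommand{\SF}{\mathcal S}
\newcommand{\KK}{\mathcal K_\infty}
\newcommand{\Id}{\mathcal I_d}
\newcommand{\GG}{\mathcal G}
\newcommand{\DD}{\mathcal D}
\newcommand{\RR}{\mathcal R}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}
\title[Compositional Abstractions with Mode-Dependent Gains]{Compositional Abstractions of Interconnected Switched Systems with Mode-Dependent Gains and Sparse Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the composition of abstractions in finite networks of discrete-time subsystems that switch independently. Each subsystem obeys a dwell-time constraint or, more generally, a primitive mode graph, and is related to its abstraction by a max-type inequality with mode-dependent gains. We give a small-gain condition that is necessary and sufficient for the composition to succeed in all networks with the given gains. Although the condition concerns exponentially many joint modes, the resulting certificate is sparse: at each level of the overall simulation function, the error tolerated in a subsystem depends on the modes of a number of subsystems that is bounded independently of the size and topology of the network. For $m$ modes and dwell time $k_d$, this number is $(mk_d)^{\Theta(k_d)}$ in the worst case. For linear gains, the certificate can be computed in time $(mk_d)^{O(k_d)}$ times a polynomial in the input size, and for two modes the order of the exponent is optimal under the Exponential Time Hypothesis. Given incremental Lyapunov-type estimates on bounded state sets, the condition yields finite abstractions of arbitrary precision. An example shows that it applies where mode-independent small-gain conditions do not.
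\end{abstract}
\maketitle

\section{Introduction}

A finite abstraction replaces a switched system by an automaton with nearly the same outputs, on which controllers for logical specifications can be computed \cite{Tabu,GPT}. Its size is exponential in the state dimension. For a network, one therefore abstracts the subsystems separately and then has to show that their errors do not build up in the interconnection.

Swikir and Zamani \cite[Theorem 9]{SZ} proved such a result for switched subsystems with a dwell time, building on \cite{SZa}. They attach one gain to each pair of subsystems and require every cycle of gains to be contractive. Later work treats dissipativity conditions \cite{SZd}, stochastic switched systems \cite{LSZ}, and infinite networks of control systems \cite{LNZ} and of switched systems \cite{SSNZ}. Finite-step relaxations for networks without switching are given in \cite{NSWZ}. In \cite{SZ,SZd,LSZ,SSNZ} the local functions may depend on the mode, but the gains or supply rates in the network condition do not. Small-gain theorems for the stability of switched and hybrid networks similarly absorb the switching constraint into each subsystem, by a clock, before composing \cite{YL,MYL}.

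This order of operations loses information. Suppose that a subsystem amplifies an error only when it switches. If the error returns through a feedback loop before the dwell time has elapsed, it cannot be amplified there again. To see this effect one has to follow the interconnection and the switching constraints together. The theory of constrained switching \cite{PEDJ} can do so, but only on the product of all mode graphs, whose size is exponential in the number $N$ of subsystems.

The main contribution of this work is that, for max-type gains and primitive mode graphs, neither the loss nor the exponential dependence on $N$ is necessary. Theorem \ref{thm:main} extends \cite[Theorem 9]{SZ} to mode-dependent gains under a condition that is necessary and sufficient for the class of all networks with these gains. It also shows that the condition is decided by cycles of length linear in $N$, and that each weight in the overall simulation function needs, at each level, the modes of a number of subsystems that does not grow with $N$. For linear gains, Theorem \ref{thm:alg} computes the weights in polynomial time when the size of the mode graphs is bounded. Theorem \ref{thm:low} gives matching lower bounds in terms of the dwell time, for the number of subsystems and, under the Exponential Time Hypothesis, for the running time with two modes. Section \ref{s:fin} constructs finite abstractions. Section \ref{s:case} gives a network of the type considered in \cite{SZ} whose grid abstractions we certify to arbitrary precision, while no choice of local functions allows this with \cite[Theorem 9]{SZ}.

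Several ingredients have precedents. The passage from contractive cycles to weights on a finite graph is the classical small-gain argument \cite{DRW}; our task is to avoid the exponential size of that graph. Lyapunov functions indexed by past modes appear in \cite{LD,DJ}, and min--max combinations of multiple Lyapunov functions in \cite{AAJP}. Lemma \ref{lem:rep} adapts Monien's representative families \cite{Mon}, and the counting in Lemma \ref{lem:split} follows Tuza's argument for set-pair systems \cite{Tuza}. Notation is collected in the Appendix.

\section{Preliminaries}

\subsection{Mode Graphs}
A \emph{mode graph} is a finite directed graph $Q$, whose edges are written $a\to b$. It has \emph{mixing time} $\tau\ge1$ if there is a path of length exactly $\tau$ from every mode to every mode, and it is \emph{primitive} if it has a mixing time. In that case every mode has a predecessor and a successor, and every larger integer is also a mixing time. All mode graphs in this paper are primitive.

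For $m\geq2$ and $k_d\ge1$, the \emph{dwell-time graph} $\DD(m,k_d)$ has the vertices $(p,l)\in[1;m]\times[0;k_d-1]$ and the edges
\[
(p,l)\to(p,\min\{l+1,k_d-1\}),\qquad (p,k_d-1)\to(p',0)\quad(p'\ne p).
\]
It has mixing time $3k_d$. Indeed, any vertex can be reached from any vertex in fewer than $3k_d$ steps using one or two switches, and such a path can be lengthened at will by waiting before a switch.

\subsection{Discrete-Time Switched Systems}
\begin{definition}\label{def:sys}
A switched system $\Sigma=(\X,Q,\W,f,\Y,h)$ consists of state, internal input and output sets $\X,\W,\Y$ in finite-dimensional spaces, a mode graph $Q$, and, for each $a\in Q$, a map $f_a:\X\times\W\rightrightarrows\X$ with nonempty values and a map $h_a:\X\to\Y$. It evolves according to
\[
x(t+1)\in f_{q(t)}(x(t),w(t)),\qquad y(t)=h_{q(t)}(x(t)),\qquad q(t)\to q(t+1).
\]
\end{definition}

The systems of \cite{SZ} correspond to $Q=\DD(m,k_d)$, $f_{(p,l)}=f_p$ and $h_{(p,l)}=h$.

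\section{Transition Systems and Alternating Simulation Functions}

We identify $\Sigma$ with the transition system that has states $(x,a)$, outputs $h_a(x)$, and a transition from $(x,a)$ to $(x',b)$ under $w$ whenever $x'\in f_a(x,w)$ and $a\to b$. The external input in \cite[Definition 2]{SZ} is determined by the current mode, so we suppress it. For systems without internal inputs we use the following notion, from \cite[Definition 5]{SZ}.

\begin{definition}\label{def:asf}
Let $\Sigma$ and $\hat\Sigma$ have the same mode graph $Q$, no internal inputs, and $\hat\Y\subseteq\Y$. A function $\tilde\SF:\X\times\hat\X\times Q\to\R_{\ge0}$ is an alternating simulation function from $\hat\Sigma$ to $\Sigma$, with rate $\lambda\in(0,1)$ and error $\tilde\varepsilon\geq0$, if there is $\tilde\alpha\in\KK$ such that the following holds for all $(x,\hat x,q)$. First,
\begin{equation}\label{g1}
\tilde\alpha(\norm{h_q(x)-\hat h_q(\hat x)})\le\tilde\SF(x,\hat x,q).
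\end{equation}
Second, for all $q\to q'$ and $x'\in f_q(x)$ there is $\hat x'\in\hat f_q(\hat x)$ with
\begin{equation}\label{g2}
\tilde\SF(x',\hat x',q')\le\max\{\lambda\tilde\SF(x,\hat x,q),\tilde\varepsilon\}.
\end{equation}
\end{definition}

For every \emph{level} $r\ge\tilde\varepsilon$, the relation $R_r=\{((x,q),(\hat x,q)):\tilde\SF(x,\hat x,q)\le r\}$ is preserved by the transitions matched in \eqref{g2}, and related states have outputs within $\tilde\alpha^{-1}(r)$ of each other. This is the approximate alternating simulation relation of \cite[Proposition 6]{SZ}.

\section{Compositionality Result}

\subsection{Interconnected Systems}
Consider subsystems $\Sigma_i=(\X_i,Q_i,\W_i,f_i,\Y_i,h_i)$, $i\in[1;N]$, with partitioned inputs $w_i=(w_{ij})_{j\ne i}\in\prod_{j\neq i}\W_{ij}$ and outputs $h_{i,a}=(h_{ij,a})_{j\in[1;N]}$. For $j\ne i$, the maps $h_{ji,a}$ are assumed to take values in $\W_{ij}$. The interconnection $\Sigma=\mathcal I(\Sigma_1,\ldots,\Sigma_N)$ is obtained by setting $w_{ij}=h_{ji,q_j}(x_j)$, and its output is $(h_{ii,q_i}(x_i))_{i}$. The subsystems switch independently: the mode graph of $\Sigma$ is $Q=\prod_iQ_i$, where $q\to q'$ means $q_i\to q_i'$ for all $i$. Abstractions $\hat\Sigma_i$, with the same mode graphs, are interconnected in the same way to form $\hat\Sigma$.

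Throughout, $n\geq2$ is an upper bound on all $|Q_i|$, and $\tau$ is a common mixing time. We put
\begin{equation}\label{KL}
K:=(n\tau^2)^\tau,\qquad L:=\tau(Nn^{2\tau}+2).
\end{equation}
Note that $K$ does not depend on $N$.

\begin{definition}\label{def:loc}
A gain table $\gamma$ is a family of functions $\gamma_{ij}^{abc}\in\KK\cup\{0\}$, indexed by $i,j\in[1;N]$, $a\in Q_j$ and edges $b\to c$ of $Q_i$, where $a=b$ if $j=i$.

Functions $\SF_i:\X_i\times\hat\X_i\times Q_i\to\R_{\geq0}$ are local simulation functions with table $\gamma$ and errors $\varepsilon_i\ge0$ if there are $\alpha_i\in\KK$ and $\varrho_{ij}^{bc}:\W_{ij}\times\hat\W_{ij}\to\R_{\ge0}$, $j\ne i$, with the following properties. For all arguments,
\begin{gather}
\alpha_i(\norm{h_{ii,b}(x_i)-\hat h_{ii,b}(\hat x_i)})\le\SF_i(x_i,\hat x_i,b),\label{l1}\\
\varrho_{ij}^{bc}(h_{ji,a}(x_j),\hat h_{ji,a}(\hat x_j))\le\gamma_{ij}^{abc}(\SF_j(x_j,\hat x_j,a)).\label{l2}
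\end{gather}
For all $x_i,\hat x_i,w_i,\hat w_i$, all $b\to c$ and all $x_i'\in f_{i,b}(x_i,w_i)$, there is $\hat x_i'\in\hat f_{i,b}(\hat x_i,\hat w_i)$ with
\begin{equation}\label{l3}
\SF_i(x_i',\hat x_i',c)\le\max\Big\{\gamma_{ii}^{bbc}(\SF_i(x_i,\hat x_i,b)),\ \max_{j\ne i}\varrho_{ij}^{bc}(w_{ij},\hat w_{ij}),\ \varepsilon_i\Big\}.
\end{equation}
\end{definition}

The local functions of \cite[Definition 4]{SZ} are the case $\varrho_{ij}^{bc}(w,\hat w)=\varrho_i(\norm{w-\hat w})$, $\gamma_{ij}^{abc}=\varrho_i\circ\alpha_j^{-1}$ for $j\neq i$, and $\gamma_{ii}^{bbc}=\sigma_i\Id$ with $\sigma_i<1$. Here even the diagonal gains may exceed $\Id$ on some edges.

\subsection{Compositional Abstractions with Mode-Dependent Gains}
The \emph{gain graph} $\GG$ has the vertex set $[1;N]\times Q$. It has an edge from $(j,q)$ to $(i,q')$, with gain $\gamma_{ij}^{q_jq_iq_i'}$, whenever $q\to q'$ and this gain is nonzero. A walk $\pi=(i_t,q(t))_{t=0}^T$ in $\GG$ has length $|\pi|=T$, \emph{indices} $i_0,\ldots,i_T$, edge gains $g_1,\ldots,g_T$, and gain
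\[
\Gamma_\pi:=g_T\circ\cdots\circ g_1 .
\]
Walks of length zero have gain $\Id$. Closed walks are understood to have positive length.

\begin{assumption}\label{sg}
Every closed walk $\pi$ in $\GG$ satisfies $\Gamma_\pi<\Id$.
\end{assumption}

For mode-independent gains this follows from \cite[Assumption 8]{SZ}, by decomposing the indices of $\pi$ into simple cycles. When all gains are linear, we identify them with their slopes and write $\lambda^*$ for the maximum of $\Gamma_\pi^{1/|\pi|}$ over closed walks, with $\lambda^*=0$ if there are none. Assumption \ref{sg} then reads $\lambda^*<1$.

The next theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $\gamma$ be a gain table over $N$ mode graphs with at most $n$ modes and mixing time $\tau$, and let $K,L$ be as in \eqref{KL}. The following are equivalent.
\begin{enumerate}[(i)]
\item Assumption \ref{sg} holds.
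\item $\Gamma_\pi<\Id$ for all closed walks of length less than $L$.
\item There are $\lambda\in(0,1)$ and weights $\delta_{i,q}\in\KK$ such that
\begin{equation}\label{weights}
\delta_{i,q'}^{-1}\circ\gamma_{ij}^{q_jq_iq_i'}\le\lambda\,\delta_{j,q}^{-1}\qquad\text{for all $i,j$ and all $q\to q'$}.
\end{equation}
\item Any networks $\Sigma,\hat\Sigma$ that have local simulation functions with table $\gamma$ and zero errors have an alternating simulation function with zero error.
\end{enumerate}
If these conditions hold, then so do the following statements.
\begin{enumerate}[(a)]
\item For any weights as in (iii) and any local simulation functions with table $\gamma$ and errors $\varepsilon_i$,
\begin{equation}\label{overall}
\tilde\SF(x,\hat x,q):=\max_{i\in[1;N]}\delta_{i,q}^{-1}(\SF_i(x_i,\hat x_i,q_i))
\end{equation}
is an alternating simulation function from $\hat\Sigma$ to $\Sigma$, with rate $\lambda$, $\tilde\alpha=\min_{i,q}\delta_{i,q}^{-1}\circ\alpha_i$ and $\tilde\varepsilon=\max_{i,q}\delta_{i,q}^{-1}(\varepsilon_i)$.
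\item The weights can be chosen so that, for each $i$ and each $r>0$, the map $q\mapsto\delta_{i,q}(r)$ depends on at most $K$ coordinates of $q$.
\item If the gains are linear, then for every $\lambda\in(0,1)$ with $\lambda\ge\lambda^*$ the weights in (b) can be chosen linear. No linear weights satisfy \eqref{weights} with $\lambda<\lambda^*$.
\end{enumerate}
\end{theorem}

The relation $R_r$ given by \eqref{overall} is the conjunction of the $N$ inequalities $\SF_i\le\delta_{i,q}(r)$. By (b), each right-hand side involves the modes of at most $K$ subsystems, however large or dense the network is. For nonlinear gains these subsystems may vary with $r$; for linear gains they do not. The necessity in (iv) is a statement about the table, within the class of Definition \ref{def:sys}. A particular network may have a simulation function even though a given table for it violates Assumption \ref{sg}.

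\subsection{Proof of Theorem \ref{thm:main}}
A walk observes at most two subsystems at each time, and a subsystem left unobserved for $\tau$ steps can be steered to any mode. The first lemma makes this precise. Call two walks \emph{equivalent} if they have the same sequences of indices and edge gains, and put $B(\pi):=\{i_0,\ldots,i_{\min\{\tau,T\}}\}$.

\begin{lemma}\label{lem:route}
Let $\pi=(i_t,q(t))_{t=0}^T$ be a walk and let $\tilde q\in Q$.
\begin{enumerate}[(1)]
\item If $\tilde q$ agrees with $q(0)$ on $B(\pi)$, then some equivalent walk starts at $(i_0,\tilde q)$. If $T\ge\tau$, it can be chosen with the same last vertex as $\pi$.
\item If $T\geq\tau$ and $\tilde q$ agrees with $q(T)$ on $\{i_{T-\tau+1},\ldots,i_T\}$, then some equivalent walk has the same first vertex as $\pi$ and ends at $(i_T,\tilde q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The mode $q_u(t)$ enters an edge gain only if $u\in\{i_t,i_{t+1}\}$. For (1), let $u\notin B(\pi)$, so that $q_u(t)$ enters no gain for $t<\tau$. If $T\ge\tau$, replace $q_u$ on $[0;\tau]$ by a path from $\tilde q_u$ to $q_u(\tau)$. Otherwise replace it by any path of length $T$ from $\tilde q_u$. For (2), take each $u$ outside the stated set and replace $q_u$ on $[T-\tau;T]$ by a path from $q_u(T-\tau)$ to $\tilde q_u$.
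\end{proof}

\begin{lemma}\label{lem:split}
Every walk of length $T\ge L$ is equivalent to a concatenation $\pi_1\pi_2\pi_3$ with the same first and last vertices, where $\pi_2$ is closed and all three parts have positive length.
\end{lemma}
\begin{proof}
For $t=\tau,2\tau,\ldots,(Nn^{2\tau}+1)\tau$, let $C_t$ be the set of vertices $(i_t,q)$ such that $q$ agrees with $q(t)$ on $\{i_{t-\tau+1},\ldots,i_{t+\tau}\}$. Each $C_t$ has at least $|Q|n^{-2\tau}$ elements, while $\GG$ has $N|Q|$ vertices. Hence there are $t<t'$ and a vertex $v\in C_t\cap C_{t'}$. Cut the walk at $t$ and $t'$. Each part has length at least $\tau$, so by Lemma \ref{lem:route} the four cut ends can be moved to $v$, one after another.
\end{proof}

We use the following elementary fact. If all simple cycles have gain at most $\Id$, then deleting a simple cycle from a walk does not decrease its gain. Likewise, if all simple cycles have gain less than $\Id$, so do all closed walks. The base point of a cycle does not matter here, since changing it conjugates the gain by a $\KK$ function.

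\begin{lemma}\label{lem:margin}
Under Assumption \ref{sg}, there is $\zeta\in\KK$ with $\zeta>\Id$ such that the table $\zeta\circ\gamma$ also satisfies Assumption \ref{sg}.
\end{lemma}
\begin{proof}
We increase the gains of the edges of $\GG$ one at a time. Consider an edge from $v$ to $v'$ with gain $g$. If it lies on no cycle, put $g^\sharp=2g$. Otherwise let $\beta\in\KK$ be the maximum of the current gains of the finitely many simple paths from $v'$ to $v$, with $\beta=\Id$ if $v=v'$. Then $\beta\circ g<\Id$, so $g^\sharp=(g+\beta^{-1})/2$ satisfies $g<g^\sharp<\beta^{-1}$. Replacing $g$ by $g^\sharp$ keeps the gain of every simple cycle below $\Id$. Once all edges have been treated, let $\zeta$ be the minimum of $2\Id$ and all the functions $g^\sharp\circ g^{-1}$. Then $\zeta>\Id$, and $\zeta\circ g\le g^\sharp$ on every edge.
\end{proof}

Next we describe what a walk has recently observed. A \emph{record} is a triple $(u,a,t)$ with $a\in Q_u$ and $t\in[0;\tau-1]$, read as ``subsystem $u$ was in mode $a$ exactly $t$ steps ago''. We call $t$ its age. A \emph{history} $D$ is a set of records with distinct subsystems and distinct ages, one of which has age zero. The subsystem of that record is the \emph{head} of $D$. In particular, $|D|\le\tau$.

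If $(u,a,t)\in D$, let $[D]_u$ be the set of ends of paths of length $t$ from $a$. If $D$ has no record of $u$, let $[D]_u=Q_u$. The set $[D]:=\prod_u[D]_u$ is nonempty, and $D^*\subseteq D$ implies $[D]\subseteq[D^*]$. A \emph{walk from $D$} is a walk starting at a vertex $(j,q)$, where $j$ is the head of $D$ and $q\in[D]$.

Let $(j,a,0)\in D$. A \emph{move} at $D$ is a triple $e=(i,b,c)$ with $b\in[D]_i$, $b\to c$ and $g_e:=\gamma_{ij}^{abc}\ne0$. The history $De$ is obtained from $D$ by deleting any record of $i$, increasing all ages by one, deleting any record of age $\tau$, and inserting $(i,c,0)$.

\begin{lemma}\label{lem:step}
For a move $e=(i,b,c)$ at $D$, one has $q'\in[De]$ if and only if $q_i'=c$ and there is $q\in[D]$ with $q_i=b$ and $q\to q'$.
\end{lemma}
\begin{proof}
We have $[De]_i=\{c\}$. For $u\ne i$, it suffices to show that $[De]_u$ is the set of successors of $[D]_u$. This is clear if $u$ has a record in $D$ of age less than $\tau-1$. If the age is $\tau-1$, both sets equal $Q_u$ because $\tau$ is a mixing time. If $u$ has no record, both equal $Q_u$ because every mode has a predecessor.
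\end{proof}

The number of histories with a given head grows with $N$. The following lemma shows that at most $K$ of them matter.

\begin{lemma}\label{lem:rep}
Fix $i$, and for every history $D$ with head $i$ choose a walk $\pi_D$ from $D$. Let $\RR_i$ be the smallest family that contains the histories $\{(i,a,0)\}$, $a\in Q_i$, and that contains, with $D$, every history obtained from $D$ by adding one record of a subsystem in $B(\pi_D)$. Then:
\begin{enumerate}[(1)]
\item $|\RR_i|\le K$, and at most $K$ subsystems occur in the members of $\RR_i$;
\item every history $D$ with head $i$ contains some $D^*\in\RR_i$ such that $\pi_{D^*}$ is equivalent to a walk from $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $B(\pi_D)$ contains at most $\tau$ subsystems other than $i$. So there are at most $n\tau(\tau-1)$ ways to add a record, and at most $\tau-1$ records can be added in succession. Thus
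\[
|\RR_i|\le n\sum_{d=0}^{\tau-1}\big(n\tau(\tau-1)\big)^d\le n(n\tau^2)^{\tau-1}\le K.
\]
Each new member introduces at most one new subsystem, which proves (1).

For (2), start with the age-zero record of $D$. As long as the current history $D^*$ omits a record of $D$ whose subsystem lies in $B(\pi_{D^*})$, add that record. The process stays in $\RR_i$. When it stops, $[D]_u=[D^*]_u$ for all $u\in B(\pi_{D^*})$. Since $[D]$ is a nonempty product set, the initial joint mode of $\pi_{D^*}$ can be changed outside $B(\pi_{D^*})$ into an element of $[D]$. Now apply Lemma \ref{lem:route}(1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(i)$\Leftrightarrow$(ii).} One direction is trivial. Assume (ii) and use induction on the length of a closed walk $\pi$. If $|\pi|\ge L$, Lemma \ref{lem:split} gives shorter closed walks $\pi_2$ and $\pi_1\pi_3$, and
\[
\Gamma_\pi=\Gamma_{\pi_3}\circ\Gamma_{\pi_2}\circ\Gamma_{\pi_1}<\Gamma_{\pi_3}\circ\Gamma_{\pi_1}<\Id .
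\]

\emph{(i)$\Rightarrow$(iii).} Take $\zeta$ from Lemma \ref{lem:margin}, and let $\Gamma_\pi^+$ be the gain of $\pi$ for the table $\zeta\circ\gamma$. Define, pointwise,
\begin{equation}\label{minmax}
G_D:=\max_{\pi\text{ from }D}\Gamma_\pi^+,\qquad
\varphi_{i,q}:=\min\{G_D: D\text{ has head }i,\ q\in[D]\}.
\end{equation}
The maximum can be restricted to the finitely many walks without repeated vertices. The minimum is over a finite set that contains $\{(i,q_i,0)\}$. Hence both functions belong to $\KK$.

Consider an edge from $(j,q)$ to $(i,q')$ with gain $g$, and any history $D$ with head $j$ and $q\in[D]$. Then $e=(i,q_i,q_i')$ is a move at $D$ with $g_e=g$. By Lemma \ref{lem:step}, $q'\in[De]$, and every walk from $De$ can be preceded by an edge of gain $g$ to give a walk from $D$. Therefore
\[
\varphi_{i,q'}\circ\zeta\circ g\le G_{De}\circ\zeta\circ g\le G_D .
\]
Minimizing over $D$ gives $\varphi_{i,q'}\circ\zeta\circ g\le\varphi_{j,q}$. Let $\chi$ be the maximum of $\varphi_v\circ\zeta^{-1}\circ\varphi_v^{-1}$ over all vertices $v$ of $\GG$. Then $\chi\in\KK$, $\chi<\Id$, and
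\begin{equation}\label{chi}
\varphi_{i,q'}\circ g\le\chi\circ\varphi_{i,q'}\circ\zeta\circ g\le\chi\circ\varphi_{j,q}.
\end{equation}

Fix $\lambda\in(0,1)$. The iterates $\chi^t(1)$, $t\in\mathbb Z$, decrease from $\infty$ to $0$, since $\chi$ has no positive fixed point. So the increasing affine map of $[\chi(1),1]$ onto $[\lambda,1]$ extends to a function $\psi\in\KK$ with $\psi\circ\chi=\lambda\psi$. By \eqref{chi}, the weights $\delta_{i,q}:=(\psi\circ\varphi_{i,q})^{-1}$ satisfy \eqref{weights}, which is trivial for zero gains.

\emph{Statement (b).} Put $\delta_D:=(\psi\circ G_D)^{-1}$. Then $\delta_{i,q}$ is the maximum of $\delta_D$ over the histories with head $i$ and $q\in[D]$. Fix $i$ and $r>0$. Apply Lemma \ref{lem:rep} with walks $\pi_D$ that attain the maximum in \eqref{minmax} at the point $\delta_D(r)$. Let $D^*\subseteq D$ be as in that lemma, and put $s=\delta_{D^*}(r)$. Then
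\[
G_{D^*}(s)=\Gamma^+_{\pi_{D^*}}(s)\le G_D(s)\le G_{D^*}(s),
\]
where the last step uses $[D]\subseteq[D^*]$. Hence $\delta_D(r)=\delta_{D^*}(r)$, and consequently
\begin{equation}\label{sparse}
\delta_{i,q}(r)=\max\{\delta_D(r):D\in\RR_i,\ q\in[D]\}.
\end{equation}
The right-hand side involves only the modes of the at most $K$ subsystems that occur in $\RR_i$.

\emph{Statement (c).} Use $\zeta=\lambda^{-1}\Id$ in \eqref{minmax}. Closed walks then have $\Gamma_\pi^+\le\Id$, which is all that the construction requires. All $G_D$ are linear, $\chi=\lambda\Id$, and $\psi=\Id$. Conversely, multiplying \eqref{weights} along a closed walk gives $\Gamma_\pi\le\lambda^{|\pi|}$ when the weights are linear.

\emph{Statement (a) and (iii)$\Rightarrow$(iv).} Inequality \eqref{g1} follows from \eqref{l1}, since we use the infinity norm. Given $x,\hat x$, $q\to q'$ and $x'$, choose each $\hat x_i'$ by \eqref{l3}, with the internal inputs supplied by the two interconnections. By \eqref{l2},
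\[
\SF_i(x_i',\hat x_i',q_i')\le\max\Big\{\max_{j\in[1;N]}\gamma_{ij}^{q_jq_iq_i'}(\SF_j(x_j,\hat x_j,q_j)),\ \varepsilon_i\Big\}.
\]
Applying $\delta_{i,q'}^{-1}$ and \eqref{weights} gives \eqref{g2}. If all $\varepsilon_i$ vanish, so does $\tilde\varepsilon$.

\emph{(iv)$\Rightarrow$(i).} We construct a network that attains the gains. Number the modes by integers. Let $\X_i=\R_{\ge0}^{Q_i}$ and $h_{ii,a}(x_i)=x_i(a)$. For $j\ne i$, let $h_{ij,a}(x_i)=(x_i(a),a)$ and $\W_{ij}=\R_{\ge0}\times Q_j$. For $w_{ij}=(s_j,a_j)$, let the $c$-th component of $f_{i,b}(x_i,w_i)$ be
\[
\max\Big\{\gamma_{ii}^{bbc}(x_i(b)),\ \max_{j\ne i}\gamma_{ij}^{a_jbc}(s_j)\Big\}
\]
if $b\to c$, and zero otherwise. Let $\hat\Sigma_i$ be the restriction of $\Sigma_i$ to $\hat\X_i=\{0\}$ and $\hat\W_{ij}=\{0\}\times Q_j$. The functions $\SF_i(x_i,0,b)=x_i(b)$ are local simulation functions with table $\gamma$ and zero errors, with $\alpha_i=\Id$ and $\varrho_{ij}^{bc}((s,a),\hat w)=\gamma_{ij}^{abc}(s)$.

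Suppose that $\Gamma_\pi(s)\ge s>0$ for a closed walk $\pi$ of length $T$. Repeat its modes periodically, and start with $x_{i_0}(q_{i_0}(0))=s$. By monotonicity, the output of $\Sigma$ has norm at least $s$ at all multiples of $T$, whereas the output of $\hat\Sigma$ is zero. For any alternating simulation function, \eqref{g1} and \eqref{g2} give $\tilde\alpha(s)\le\max\{\lambda^{tT}\tilde\SF(x(0),0,q(0)),\tilde\varepsilon\}$ for all $t$. Thus $\tilde\varepsilon\geq\tilde\alpha(s)>0$, and (iv) fails.
\end{proof}

\subsection{Computation of the Weights}
Let $M$ be the number of pairs $(i,j)$, $i\ne j$, for which some gain $\gamma_{ij}^{abc}$ is nonzero. The next result shows that $\GG$ never has to be built.

\begin{theorem}\label{thm:alg}
Let the gains be linear and let $\lambda\in(0,1)$. With $(n\tau)^{O(\tau)}N(N+M)$ arithmetic operations and comparisons, one can decide whether $\lambda^*\le\lambda$ and, if so, compute linear weights of the form \eqref{sparse} that satisfy \eqref{weights}. For rational slopes, one can decide Assumption \ref{sg}, and compute a rate and such weights when it holds, in time $(n\tau)^{O(\tau)}$ times a polynomial in the input size.
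\end{theorem}
\begin{proof}
Let $G_D^t$ be the maximum of $\lambda^{-|\pi|}\Gamma_\pi$ over the walks from $D$ with $|\pi|\le t$. By Lemma \ref{lem:step},
\begin{equation}\label{rec}
G_D^0=1,\qquad G_D^{t+1}=\max\Big\{1,\ \max_{e\text{ a move at }D}\lambda^{-1}g_eG_{De}^t\Big\}.
\end{equation}
Let $\RR_i^t$ be the family of Lemma \ref{lem:rep} for walks $\pi_D$ that attain $G_D^t$. For each member, store $G_D^t$ and the first $\tau+1$ indices of $\pi_D$, or all of them if there are fewer. For an arbitrary history $D$, the procedure in the proof of Lemma \ref{lem:rep}(2) finds $D^*$ with at most $\tau$ look-ups. As in the proof of (b), $G_D^t=G_{D^*}^t$, and the indices stored at $D^*$ begin an optimal walk from $D$.

Using \eqref{rec}, we can thus evaluate $G_D^{t+1}$ and the first indices of an optimal walk for any $D$. This suffices to generate the families $\RR_i^{t+1}$. A history with head $j$ has at most $n^2(M_j+1)$ moves, where $M_j$ counts the pairs $(i,j)$ above with this $j$. Hence one iteration costs $K(N+M)(n\tau)^{O(1)}$ operations, and $L$ iterations cost the stated amount.

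We claim that $\lambda^*\le\lambda$ if and only if $G_D^L=G_D^{L-1}$ for all $D\in\bigcup_i\RR_i^{L-1}$. Suppose that $\lambda^*\le\lambda$. By Lemma \ref{lem:split}, a walk of length at least $L$ can be shortened without changing its first vertex or decreasing $\lambda^{-|\pi|}\Gamma_\pi$. So $G_D^{L}=G_D^{L-1}=G_D$ for every $D$, and \eqref{sparse} holds with $\RR_i^{L-1}$ and $\delta_D(r)=r/G_D^{L-1}$. Conversely, if the equalities hold, then for every history $D$,
\[
G_D^{L-1}\le G_D^L\le G_{D^*}^L=G_{D^*}^{L-1}=G_D^{L-1}.
\]
The recursion \eqref{rec} is then stationary, so $\lambda^{-|\pi|}\Gamma_\pi$ is bounded over all walks. Repeating a closed walk shows that $\lambda^*\le\lambda$.

Finally, let the numerators and denominators of the slopes be at most $2^\beta$, $\beta\geq1$, and put $\lambda_0=1-2^{-\beta L}/L$. A closed walk with $|\pi|<L$ and $\Gamma_\pi<1$ satisfies
\[
\Gamma_\pi\le1-2^{-\beta L}\le\lambda_0^L\le\lambda_0^{|\pi|}.
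\]
By Lemma \ref{lem:split}, the maximum defining $\lambda^*$ can be restricted to $|\pi|<L$. Thus $\lambda^*<1$ if and only if $\lambda^*\le\lambda_0$. When the algorithm is run with $\lambda_0$, all numbers have $O(\beta L^2)$ bits.
\end{proof}

\subsection{Optimality of the Bounds}
For the graphs $\DD(m,k_d)$ we may take $n=mk_d$ and $\tau=3k_d$. Then $K=(9mk_d^3)^{3k_d}=(mk_d)^{O(k_d)}$, and for $m=2$ the factor $(n\tau)^{O(\tau)}$ is $2^{O(k_d\log k_d)}$. We now give matching lower bounds. The second one assumes the Exponential Time Hypothesis \cite{IP}, which implies that satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $2^{o(\nu)}$ times a polynomial in the formula size.

\begin{theorem}\label{thm:low}
Let all mode graphs be $\DD(m,k_d)$, and put $\theta=\lfloor k_d/2\rfloor$.
\begin{enumerate}[(1)]
\item For all $m\ge2$ and $k_d\ge6$, there are a linear gain table satisfying Assumption \ref{sg} and a subsystem $o$ with the following property. For all $\KK$ weights satisfying \eqref{weights} and every $r>0$, the map $q\mapsto\delta_{o,q}(r)$ depends on at least $(m\theta)^{\theta-2}$ coordinates.
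\item For $m=2$ and gains in $\{0,\Id\}$, with $k_d$ part of the input, deciding Assumption \ref{sg} is coNP-hard. Under the Exponential Time Hypothesis, it cannot be decided in time $2^{o(k_d\log k_d)}N^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use subsystems as registers. For $l\in[0;\theta-1]$, call the mode $(p,l)$ \emph{fresh} and the mode $(p,l+\theta)$ \emph{aged}, and say that both have the \emph{value} $(p,l)$. There are $m\theta$ values. Since $2\theta-1\le k_d-1$, a register that is fresh at time $t$ is necessarily aged, with the same value, at time $t+\theta$.

The gains $\gamma_{ij}^{abc}$ below do not depend on $b$. A \emph{step} from $j$ in mode $a$ to $i$ in mode $c$ means that this gain is linear and nonzero, with slope one unless stated otherwise. All other gains, including the diagonal ones, are zero. A \emph{delay line} is a chain of $\tau=3k_d$ subsystems with steps from each to the next in all modes.

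(1) Take one register for each node of a complete $m\theta$-ary tree with levels $0,\ldots,\theta-2$, and label the children of each node by the values. Add a subsystem $o$, whose mode plays no role, and a delay line. Put $\mu_1=1$ and $\mu_p=4$ for $p\ne1$. The steps lead
\begin{itemize}
\item from the end of the delay line to the root in any fresh mode, and from $o$ to the root in any aged mode;
\item from a fresh inner node to the child labelled by its value, in any fresh mode, and likewise with ``aged'' in place of ``fresh'';
\item from a fresh leaf with value $(p,l)$ to $o$, with slope $1/\mu_p$;
\item from an aged leaf with value $(p,l)$ to the start of the delay line, with slope $\mu_p/2$.
\end{itemize}
Up to rotation, a closed walk is a sequence of rounds, each consisting of a fresh descent through the tree, a visit to $o$, an aged descent, and the delay line. The two descents of a round are exactly $\theta$ steps apart. By induction on the level, they visit the same registers and find the same values. Each round therefore has gain $1/2$, and Assumption \ref{sg} holds.

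Fix a leaf, and let $u_0,\ldots,u_{\theta-2}$ be the path to it from the root. For $d<\theta-2$, let $(p_d,l_d)$ be the label of $u_{d+1}$, and let $(p_{\theta-2},l_{\theta-2})=(2,0)$. Choose $q\in Q$ with $q_{u_d}=(p_d,l_d+\theta-1-d)$ for all $d$. Let $\tilde q$ be $q$ with the mode $(2,1)$ of the leaf changed to $(1,1)$.

Start a walk at $(o,q)$ at time $0$. It can visit $u_d$ at time $d+1$, aged with value $(p_d,l_d)$, and then traverse the delay line. By the mixing property, it can next visit $u_d$ at time $\theta+\tau+d$, fresh with the same value, except that the leaf now has the value $(1,0)$. It returns to $o$ at time $2\theta+\tau-1$, when each $u_d$ is in mode $\tilde q_{u_d}$. All other subsystems can be brought back to their initial modes by then. This is a walk from $(o,q)$ to $(o,\tilde q)$ with gain $2$. Applying \eqref{weights} along it gives $\delta_{o,\tilde q}(r)\ge2\delta_{o,q}(r)$. So $\delta_{o,q}(r)$ depends on the mode of each of the $(m\theta)^{\theta-2}$ leaves.

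(2) Consider a 3-CNF formula with $\nu$ variables and $C\geq1$ clauses. Let $d\ge5$ be the least integer with $d\beta\ge\nu$, where $\beta=\lfloor\log_2(2d-1)\rfloor-2$. Put $\theta=2d-1$ and $k_d=2\theta$, so that $k_d\log k_d=O(\nu)$. After adding dummy variables, divide the variables into $d$ blocks of size $\beta$. Since $2^{\beta+2}\le\theta$, we can encode the triples $(z,\xi,\omega)\in\{0,1\}^\beta\times\{0,1\}^2$ by distinct values. The remaining values are not used in any step.

Take registers $(j,i)$ for $j\in[0;C]$ and $i\in[1;d]$, and a delay line. All steps follow one cyclic order: for $j=1,\ldots,C$ and, for each $j$, for $i=1,\ldots,d$, visit $(j-1,i)$ aged and then $(j,i)$ fresh; finally traverse the delay line. Steps between consecutive positions are restricted only as follows.
\begin{itemize}
\item Consider a step from $(j-1,i)$ aged, with value $(z,\xi,\omega)$, to $(j,i)$ fresh, with value $(z',\xi',\omega')$. It requires $z'=z$. It requires that $\xi'=1$ exactly when $\omega=1$ or the assignment $z$ to block $i$ satisfies a literal of clause $j$. It also requires $\omega=0$ if $i=1$, and $\xi'=1$ if $i=d$.
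\item For $i<d$, a step from $(j,i)$ fresh, with value $(z,\xi,\omega)$, to $(j-1,i+1)$ aged, with value $(z',\xi',\omega')$, requires $\omega'=\xi$.
\end{itemize}
A closed walk runs through the whole order. Within one round, each register $(j,i)$ with $0<j<C$ is visited fresh and, exactly $2d-1=\theta$ steps later, aged. It has the same value at both visits. Hence the component $z$ of $(j,i)$ does not depend on $j$, and these components define an assignment. By induction on $i$, the bit $\xi$ of $(j,i)$, $j\geq1$, indicates whether the first $i$ blocks satisfy clause $j$. As this bit is $1$ for $i=d$, the assignment satisfies the formula.

Conversely, a satisfying assignment determines values that obey all restrictions, with the unconstrained bits set to zero. The delay line leaves at least $\tau$ steps between the last visit to a register in one round and the first visit in the next. So these values are realized by periodic mode sequences, and a closed walk exists.

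Since all edges have gain $\Id$, Assumption \ref{sg} holds exactly when the formula is unsatisfiable. The reduction takes polynomial time and $k_d\log k_d=O(\nu)$, which proves both claims.
\end{proof}

\section{Construction of Finite Abstractions}\label{s:fin}

In this section the maps $f_{i,b}$ are single-valued and each $\X_i$ is a finite union of compact boxes. We use the grid abstractions of \cite[Definition 11]{SZ}.

\begin{definition}\label{def:grid}
For $0<\eta\le\min_i\operatorname{span}(\X_i)$, the abstraction $\hat\Sigma_i$ has the state set $\hat\X_i=[\X_i]_\eta$, the internal input sets $\hat\W_{ij}=\bigcup_ah_{ji,a}(\hat\X_j)$, the output maps of $\Sigma_i$, and
\[
\hat f_{i,b}(\hat x,\hat w)=\{\hat x'\in\hat\X_i:\norm{\hat x'-f_{i,b}(\hat x,\hat w)}\le\eta\}.
\]
\end{definition}

\begin{assumption}\label{ass:V}
There are functions $V_{i,b}:\X_i\times\X_i\to\R_{\ge0}$ that vanish on the diagonal, $\ell_{i,b},\varpi\in\KK$, and $\kappa_i^{bc},\rho_{ij}^{bc}\in\KK\cup\{0\}$ such that, for all arguments and all $b\to c$,
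\begin{gather*}
\norm{h_{i,b}(x)-h_{i,b}(\hat x)}\le\ell_{i,b}(V_{i,b}(x,\hat x)),\qquad
V_{i,b}(x,y)\le V_{i,b}(x,z)+\varpi(\norm{y-z}),\\
V_{i,c}(f_{i,b}(x,w),f_{i,b}(\hat x,\hat w))\le\max\Big\{\kappa_i^{bc}(V_{i,b}(x,\hat x)),\ \max_{j\ne i}\rho_{ij}^{bc}(\norm{w_{ij}-\hat w_{ij}})\Big\}.
\end{gather*}
\end{assumption}

\begin{remark}
The incremental input-to-state stability hypotheses of \cite[Theorem 15]{SZ} imply Assumption \ref{ass:V}, because $s+s'\le\max\{s/\vartheta,s'/(1-\vartheta)\}$ for $\vartheta\in(0,1)$. Assumption \ref{ass:V} requires neither contraction in each mode nor a lower bound on the dwell time. All stability requirements are contained in Assumption \ref{sg}.
\end{remark}

\begin{theorem}\label{thm:fin}
Let Assumption \ref{ass:V} hold, and suppose that the table given by $\gamma_{ii}^{bbc}=\kappa_i^{bc}$ and $\gamma_{ij}^{abc}=\rho_{ij}^{bc}\circ\ell_{j,a}$, $j\ne i$, satisfies Assumption \ref{sg}. Then there are weights, independent of $\eta$ and sparse as in Theorem \ref{thm:main}(b), such that
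\[
\tilde\SF(x,\hat x,q)=\max_i\delta_{i,q}^{-1}(V_{i,q_i}(x_i,\hat x_i))
\]
is an alternating simulation function from the interconnection of the abstractions in Definition \ref{def:grid} to $\Sigma$. The relation $R_{\tilde\varepsilon}$ relates every concrete state to an abstract one, and its precision $\tilde\alpha^{-1}(\tilde\varepsilon)$ tends to zero with $\eta$.
\end{theorem}
\begin{proof}
Take $\zeta$ from Lemma \ref{lem:margin}. Since $V_{i,b}(x,y)\le\varpi(\norm{x-y})$, all $V_{i,b}$ are bounded by some $\bar s$. Put
\[
\varepsilon(\eta):=\varpi(\eta)+\max\{s\in[0,\bar s]:\zeta(s)\le s+\varpi(\eta)\}.
\]
By compactness and $\zeta>\Id$, we have $\varepsilon(\eta)\to0$ as $\eta\to0$. Moreover, $s+\varpi(\eta)\le\max\{\zeta(s),\varepsilon(\eta)\}$ for all $s\in[0,\bar s]$.

For $\hat x'\in\hat f_{i,b}(\hat x,\hat w)$ and $s=V_{i,c}(f_{i,b}(x,w),f_{i,b}(\hat x,\hat w))$, it follows that
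\[
V_{i,c}(f_{i,b}(x,w),\hat x')\le s+\varpi(\eta)\le\max\{\zeta(s),\varepsilon(\eta)\}.
\]
Thus $\SF_i(x,\hat x,b)=V_{i,b}(x,\hat x)$ are local simulation functions with table $\zeta\circ\gamma$ and errors $\varepsilon(\eta)$, where $\alpha_i=\min_b\ell_{i,b}^{-1}$ and $\varrho_{ij}^{bc}(w,\hat w)=\zeta\circ\rho_{ij}^{bc}(\norm{w-\hat w})$. This table satisfies Assumption \ref{sg} and does not depend on $\eta$. Theorem \ref{thm:main} gives the weights and $\tilde\varepsilon=\max_{i,q}\delta_{i,q}^{-1}(\varepsilon(\eta))$, which tends to zero. Finally, each $x_i$ is within $\eta$ of a grid point $\hat x_i$. Then $V_{i,q_i}(x_i,\hat x_i)\le\varpi(\eta)\le\varepsilon(\eta)$, so $\tilde\SF(x,\hat x,q)\le\tilde\varepsilon$.
\end{proof}

\section{Case Study}\label{s:case}

Consider two identical subsystems with mode graph $\DD(2,k_d)$, states $[\xi_1;\xi_2]\in[-1,1]^2$, internal inputs $w\in[-1,1]$, and
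\[
f_p(\xi,w)=[u_pw;\ \operatorname{sat}(v_p\xi_1)],\qquad
u_1=1,\quad v_1=\tfrac14,\quad u_2=\tfrac16,\quad v_2=\tfrac32 .
\]
Here $\operatorname{sat}$ is the projection onto $[-1,1]$. The internal and external outputs are both $y=\xi_2$, and each subsystem receives the output of the other. These subsystems belong to the class of \cite{SZ}. A small input reaches the output after two steps. It is multiplied by $1/4$ if no switch occurs in between, and by $3/2$ if the subsystem switches from $1$ to $2$.

\emph{Application of the results.} Assumption \ref{ass:V} holds with
\[
V_p(\xi,\hat\xi)=\max\{2v_p|\xi_1-\hat\xi_1|,\ |\xi_2-\hat\xi_2|\},
\]
$\ell=\Id$, $\varpi=3\Id$, $\kappa=\frac12\Id$ and $\rho^{pp'}=2u_pv_{p'}\Id$. All slopes in the table are at most $1/2$, except that $\rho^{12}$ has slope $3$. A closed walk of length $T$ defines $T$-periodic switching signals. In each subsystem, two switches from $1$ to $2$ are at least $2k_d$ steps apart, so the walk has at most $T/k_d$ edges of slope $3$. Therefore
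\[
\lambda^*\le\tfrac12\,6^{1/k_d},
\]
which is less than one for $k_d\ge3$. For every such dwell time, Theorem \ref{thm:fin} gives finite abstractions of arbitrary precision.

For $k_d\le2$ the network is not incrementally stable. Let the first subsystem repeat the modes $1,2,2,1$, and let the second do the same with a shift of two steps. Then $y_2(t+4)=\operatorname{sat}(\frac94y_2(t))$ at all multiples $t$ of $4$. So trajectories that start arbitrarily close to the equilibrium reach the output $1$.

\emph{Comparison with mode-independent gains.} Take any $k_d$ and $\eta\le0.1$. Suppose that the grid abstractions have local functions in the sense of \cite[Definition 4]{SZ}, with data $\alpha_i,\sigma_i,\varrho_i,\varepsilon_i$. Apply $w\equiv2/3$ and $\hat w\equiv0$ from the origin. The abstract output never exceeds $\frac52\eta\le\frac14$ in modulus. The concrete output reaches $1$ after a switch from $1$ to $2$, which may occur arbitrarily late. Since $\sigma_i<1$, we obtain
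\[
\alpha_i(3/4)\le\max\{\varrho_i(2/3),\varepsilon_i\}.
\]
If $\varepsilon_i<\alpha_i(3/4)$ for both $i$, then $\varrho_1\circ\alpha_2^{-1}\circ\varrho_2\circ\alpha_1^{-1}$ maps $\alpha_1(2/3)$ to at least $\alpha_1(3/4)$. This violates \cite[Assumption 8]{SZ}. So \cite[Theorem 9]{SZ} can be applied only if one of the local precisions $\alpha_i^{-1}(\varepsilon_i)$ is at least $3/4$, however fine the grid and however long the dwell time.

\emph{Comparison with dissipativity.} The condition of \cite[Theorem 8]{SZd} fails even without quantization. Compare each subsystem with a copy of itself, using an augmented-storage function that has zero error, vanishes when both states are zero, and has supply matrix $R_i$. Summing the dissipation inequality over the response to one small input pulse gives $R_i^{11}+g^2R_i^{22}>0$ for $g=1/4$ and for $g=3/2$. Hence $R_i^{11}+R_i^{22}>0$. The network matrix in that theorem has trace $\sum_i\mu_i(R_i^{11}+R_i^{22})$ with $\mu_i>0$, so it cannot be negative semidefinite as required.

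Finally, for the table above, the weights cannot depend on each subsystem's own mode alone. There are edges of slope $3$ from either subsystem in mode $(2,0)$ to the other in mode $(2,0)$. For such weights, \eqref{weights} would give $\delta_{1,(2,0)}\ge3\delta_{2,(2,0)}\ge9\delta_{1,(2,0)}$.

\appendix
\section{Notation}
The integers from $a$ to $b$ form the set $[a;b]$, and $\norm{\cdot}$ is the infinity norm. The class $\KK$ consists of the increasing homeomorphisms of $\R_{\ge0}$, and $\Id$ is the identity. This class is closed under composition, inversion, and finite maxima and minima. For functions on $\R_{\geq0}$, $\alpha<\beta$ means that $\alpha(s)<\beta(s)$ for every $s>0$. If $S\subset\R^d$ is a finite union of compact boxes with nonempty interior, then $\operatorname{span}(S)$ is the shortest side length of these boxes, and $[S]_\eta=S\cap\eta\mathbb Z^d$. For $0<\eta\le\operatorname{span}(S)$, every point of $S$ is within $\eta$ of $[S]_\eta$.
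\end{document}
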